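\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\reg}{\mathrm{reg}}

\begin{document}

\title{A Short Regret Analysis of Causal Reinforcement Learning\\ with Confounded Observational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
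\maketitle

\begin{abstract}
Deconfounded optimistic value iteration (DOVI), due to Wang, Yang, and Wang, uses $n$ confounded offline episodes to speed up $T$ steps of online learning. Their main theorem bounds its regret by $\Delta_H\sqrt{d^3H^3T}$ up to a logarithmic factor, where $d$ is the feature dimension, $H$ is the horizon, and $\Delta_H$ is the information gained online. We give an elementary analysis in two lemmas, whose only imported concentration tool is Hoeffding's lemma. It needs no self-normalized vector inequality, no a priori bound on the regression weights, and no decomposition of the regret into martingale terms.

The analysis also shows how much of the original statement is true. At confidence $1-2\zeta$, we prove the original inequality whenever $n\log(1/\zeta)\le d^2T^2$. For every $n$, we prove it with an additional term of at most $2H\log(1/\zeta)$. A two-state example shows that the inequality is false for very large $n$ without this term.
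\end{abstract}

\section{Introduction}\label{sec:intro}

Logged trajectories can spare a reinforcement learning (RL) agent much of its exploration. They can also mislead it, if the logging policy reacted to variables that influence the outcome. Wang, Yang, and Wang \cite{WYW} model this situation as a confounded Markov decision process (MDP) with linear features, and propose the algorithm DOVI. Their main result \cite[Theorem 3.5]{WYW} asserts that, with probability at least $1-5\zeta/2$,
\begin{equation}\label{eq:original}
\Reg(T)\le C'\cdot\Delta_H\cdot\sqrt{d^3H^3T\iota},\qquad \iota=\log\bigl(d(T+nH)/\zeta\bigr).
\end{equation}
Here $C'$ is an absolute constant, and the factor $\Delta_H$, defined in \eqref{eq:Delta}, is small when the online episodes add little to the offline ones. A proof of such a bound meets two obstacles.

\begin{itemize}
\item The regression targets are computed from the data on which they are regressed. The standard remedy \cite{JYWJ}, followed in \cite{WYW}, is a chain of results: a self-normalized inequality for vector martingales, a uniform version of it, a bound on the regression weights, and a covering number for the value functions. The resulting confidence radius depends on the bonus, which must then be chosen to dominate it.

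\item The regret averages over all trajectories of a policy, whereas $\Delta_H$ sees only the realized ones. The standard remedy is a regret decomposition followed by the Azuma--Hoeffding inequality. This leaves a term of order $\sqrt T$ with no factor $\Delta_H$. The last step of the proof in \cite{WYW} absorbs that term into \eqref{eq:original}, which is not justified when $\Delta_H$ is small.
\end{itemize}

\noindent{\bf Contribution.} We handle each obstacle by one scalar exponential moment.

\begin{itemize}
\item For the first, we apply Hoeffding's lemma to a single real-valued sum, on a grid in the cube $[-1,1]^{2d+d^2}$. The backward induction that proves optimism also shows that the parameters of DOVI lie in this cube.

\item For the second, we observe that $1-(V^k_h-V^{\pi^k}_h)/(2H)$, discounted by the bonuses collected so far, is a supermartingale. Here $V^k_h$ is the optimistic value and $V^{\pi^k}_h$ is the true value of the executed policy. Markov's inequality then bounds the regret directly by the realized bonuses.
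\end{itemize}

The outcome, Theorem \ref{thm:main}, has explicit constants and is stronger than what the argument of \cite{WYW} establishes. We do not prove \eqref{eq:original} for every $n$, because it is false in that generality (Proposition \ref{prop:lower}). We prove it for $n\log(1/\zeta)\le d^2T^2$, and for every $n$ with an additive term of the best possible order. The same proof covers the frontdoor variant of DOVI, under one further hypothesis without which the corresponding theorem of \cite{WYW} fails (\S\ref{sec:front}). All references to \cite{WYW} concern the version of June 2020.

\vskip4pt
\noindent{\bf Related Work.}
The closest earlier proofs are those of \cite{WYW} and of Jin et al.\ \cite{JYWJ}, who treat the case $n=0$. Both use the self-normalized inequality of \cite{APS}, and the former also imports the regret decomposition of \cite{CYJW}. The most economical arrangement of this route that we know is in \cite{WWDK}. It replaces ridge regression by constrained least squares, and it still uses self-normalization, a covering, and an additive $\sqrt T$ martingale term. Covering lemmas for the value class remain in use in recent work such as \cite{Lin}. From \cite{JYWJ} we keep the two-sided bound on the Bellman residual and the idea of a union bound over the parameters of the next value function. The telescoping of log-determinants comes from linear bandits \cite{DHK,APS}, and we use it as in \cite{WYW}.

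Our first lemma is related to work on general function approximation. Controlling least squares by a scalar exponential martingale and a discretization is the method of Russo and Van Roy \cite{RVR}, and confidence sets of this type are used for value iteration in \cite{WSY}. What we add is the normalization and the induction that make this method apply to the unmodified ridge iterates in one step.

Our second lemma is related to multiplicative martingale inequalities; see \cite{KQ}. Comparisons between expected and realized bonuses with no $\sqrt T$ remainder are known in tabular RL, where they rest on Freedman-type inequalities and bounds on total variance; see \cite{ZJD,LO,ZZFD} for arguments of this kind. The potential that we use requires no variance calculation.

\section{Confounded Reinforcement Learning}\label{sec:model}

\noindent{\bf Confounded Markov Decision Process.}
We use the model of \cite{WYW}. At step $h\in[H]$ of an episode, the state is $s_h\in\cS$ and a confounder $w_h\sim\tilde\cP_h(\cdot\mid s_h)$ is drawn. An action $a_h\in\cA$ then produces a reward $r_h=r_h(s_h,a_h,w_h)\in[0,1]$ and a state $s_{h+1}\sim\cP_h(\cdot\mid s_h,a_h,w_h)$. Each draw is independent of the past given its displayed arguments.

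There are $n\ge0$ offline episodes, which we number $1-n,\dots,0$. In them, $a_h$ is drawn from a behavior policy $\nu_h(\cdot\mid s_h,w_h)$, and a part $u_h$ of $w_h$ is recorded along with the states, actions, and rewards. The online episodes $1,\dots,K$ follow. In episode $k$ the initial state $s^k_1$ is arbitrary, the confounders are hidden, and the agent plays $a^k_h=\pi^k_h(s^k_h)$. We put $T=HK$ and $N=n+K$, so that $\iota=\log(dHN/\zeta)$.

\vskip4pt
\noindent{\bf Value Functions and Regret.}
For a bounded function $V$ on $\cS$, let
\[
(\PP_hV)(s,a)=\EE\bigl[V(s_{h+1})\mid s_h=s,\doo(a_h=a)\bigr],\qquad
(\BB_hV)(s,a)=\EE\bigl[r_h+V(s_{h+1})\mid s_h=s,\doo(a_h=a)\bigr],
\]
where $\doo(a_h=a)$ means that the action is set to $a$ regardless of $w_h$. The value of a policy $\pi$ and the optimal value vanish at step $H+1$ and satisfy
\[
V^\pi_h(s)=(\BB_hV^\pi_{h+1})\bigl(s,\pi_h(s)\bigr),\qquad V^*_h(s)=\max_{a\in\cA}\,(\BB_hV^*_{h+1})(s,a).
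\]
The regret is
\[
\Reg(T)=\sum_{k=1}^K\reg_k,\qquad \reg_k=V^*_1(s^k_1)-V^{\pi^k}_1(s^k_1)\in[0,H].
\]
As usual, we assume that greedy actions exist and that suprema over actions are measurable. Ties are broken in a fixed order. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$.

\section{Algorithm and Theory for Partially Observed Confounder}\label{sec:back}

This section recalls DOVI and states its regret bound.

\subsection{Algorithm}

\noindent{\bf Backdoor Adjustment.}
The first assumption makes the effect of an action identifiable from the offline records.

\begin{assumption}[Backdoor Criterion]\label{asu:back}
No element of $u_h$ is a descendant of $a_h$. Given $s_h$, the set $u_h$ blocks every path from $a_h$ to the outcome $(r_h,s_{h+1})$ that begins with an arrow into $a_h$.
\end{assumption}

We use this assumption only through Pearl's adjustment formula \cite[Theorem 3.3.2]{Pearl}. It states that, for $Y=r_h$ and for $Y=V(s_{h+1})$ with $V$ bounded,
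\begin{equation}\label{eq:pearl}
\EE\bigl[Y\mid s_h,\doo(a_h)\bigr]=\EE_{u_h\sim\Pr(\cdot\mid s_h)}\bigl[\EE[Y\mid s_h,a_h,u_h]\bigr],
\end{equation}
where the right-hand side refers to the offline law. In \cite{WYW} the criterion names only $s_{h+1}$, but the formula is invoked for the reward as well.

\vskip4pt
\noindent{\bf Linear Function Approximation.}
The second assumption is the linear model of \cite{WYW}.

\begin{assumption}[Linear Confounded MDP]\label{asu:lin}
For each $h$, there are a feature map $\phi_h$ with values in $\RR^d$, a vector $\theta_h\in\RR^d$, and a vector $\mu_h=(\mu_{1,h},\dots,\mu_{d,h})$ of signed measures on $\cS$ such that, under the offline law,
\[
\Pr(s_{h+1}\in\cdot\mid s_h,a_h,u_h)=\phi_h(s_h,a_h,u_h)^\top\mu_h(\cdot),\qquad
\EE[r_h\mid s_h,a_h,u_h]=\phi_h(s_h,a_h,u_h)^\top\theta_h.
\]
They satisfy $\|\phi_h\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\sum_i\|\mu_{i,h}\|_1^2\le d$, where $\|\cdot\|_1$ is the total variation norm.
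\end{assumption}

The agent knows $\phi_h$ and the adjusted feature $\psi_h(s,a)=\EE_{u_h\sim\Pr(\cdot\mid s_h=s)}[\phi_h(s,a,u_h)]$. We merge the two datasets by setting
\[
x^t_h=\phi_h(s^t_h,a^t_h,u^t_h)\quad(t\le0),\qquad x^t_h=\psi_h(s^t_h,a^t_h)\quad(t\ge1).
\]
Let $\cG^t_h$ be the $\sigma$-algebra generated by the records of the episodes before $t$ and the arguments of $x^t_h$.

\begin{proposition}[Pooled Regression]\label{prop:pool}
Under Assumptions \ref{asu:back} and \ref{asu:lin}, all features have norm at most $1$. Given $\cG^t_h$, the state $s^t_{h+1}$ has law $(x^t_h)^\top\mu_h$ and the reward $r^t_h$ has mean $(x^t_h)^\top\theta_h$. For $V:\cS\to[0,H-h]$, the vector $\theta_h[V]=\theta_h+\int V\,\mathrm d\mu_h$ satisfies
\[
\BB_hV=\psi_h^\top\theta_h[V],\qquad \|\theta_h[V]\|\le H\sqrt d.
\]
\end{proposition}
\begin{proof}
The verification is in \S\ref{pf:pool}.
\end{proof}

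\noindent{\bf Point Estimation and Uncertainty Quantification.}
Before episode $k$, DOVI sets $V^k_{H+1}=0$ and computes, for $h=H,\dots,1$,
\begin{equation}\label{eq:dovi}
\begin{aligned}
\Lambda^k_h&=I+\sum_{t<k}x^t_h(x^t_h)^\top,\qquad
\omega^k_h=(\Lambda^k_h)^{-1}\sum_{t<k}x^t_h\bigl(r^t_h+V^k_{h+1}(s^t_{h+1})\bigr),\\
\Gamma^k_h&=\beta\cdot\bigl(\log\det(\Lambda^k_h+\psi_h\psi_h^\top)-\log\det\Lambda^k_h\bigr)^{1/2},\\
Q^k_h&=\min\bigl\{\psi_h^\top\omega^k_h+\Gamma^k_h,\ H-h+1\bigr\},\qquad V^k_h=\max_{a\in\cA}Q^k_h(\cdot,a).
\end{aligned}
\end{equation}
The sums include the offline episodes, and the ridge parameter is $\lambda=1$, as in the original theorem. The policy $\pi^k_h$ is greedy for $Q^k_h$.

We have corrected two indices in the pseudocode of \cite{WYW}. First, every target uses the current function $V^k_{h+1}$, as in their closed-form update and their proof. Second, the truncation level is the number $H-h+1$ of remaining rewards. With the printed level $H-h$, a tabular problem with $H=1$ has $Q^k_1\equiv0$, so nothing is learned.

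\subsection{Theory}

The information gain of the online episodes is measured by
\begin{equation}\label{eq:Delta}
\Delta_H=\frac1{\sqrt{dH^2}}\sum_{h=1}^H\bigl(\log\det\Lambda^{K+1}_h-\log\det\Lambda^1_h\bigr)^{1/2}.
\end{equation}

\begin{theorem}[Regret of DOVI]\label{thm:main}
Suppose that Assumptions \ref{asu:back} and \ref{asu:lin} hold. Let $\zeta\in(0,1]$, $C\ge9$, and $\beta=CdH\sqrt\iota$. Each of the following holds with probability at least $1-2\zeta$.
\begin{enumerate}
\item[\rm(i)] For every $n$,
\[
\Reg(T)\le4C\cdot\Delta_H\cdot\sqrt{d^3H^3T\iota}+2H\min\{K,\log(1/\zeta)\}.
\]
\item[\rm(ii)] If $n\log(1/\zeta)\le d^2T^2$, then \eqref{eq:original} holds with $C'=5C$.
\item[\rm(iii)] For every $n$, \eqref{eq:original} holds with $\EE[\Delta_H]$ in place of $\Delta_H$ and with $C'=4C/\zeta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is in \S\ref{pf:main}.
\end{proof}

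Since \cite{WYW} treat $\zeta$ as an absolute constant, part (iii) has the form of their bound. It preserves their conclusion that sufficiently informative offline data drive the regret to zero.

\vskip4pt
\noindent{\bf Interpretation of the Additive Term.}
A policy may act badly in a state that is too rare to appear in $K$ episodes. The regret accounts for that state, but $\Delta_H$ does not.

\begin{proposition}[Necessity of the Additive Term]\label{prop:lower}
Let $H\ge2$, $K\ge1$, and $\delta\in(0,1)$. There is an instance with two states, two actions, and $d=2$ that satisfies Assumptions \ref{asu:back} and \ref{asu:lin} and has the following property. If $2H\le\beta<\sqrt n/2$, then with probability greater than $\delta$,
\[
\Reg(T)=\frac{H-1}4\min\{K,\log(1/\delta)\}\qquad\text{and}\qquad\Delta_H\le\sqrt{K/n}.
\]
\end{proposition}
\begin{proof}
The instance is constructed in \S\ref{pf:lower}.
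\end{proof}

Fix any $C,C'>0$ and $\zeta<2/5$, and take $\delta=5\zeta/2$. On the event of the proposition, the right-hand side of \eqref{eq:original} is at most $C'HT\sqrt{8\iota/n}$. Once $n/\iota$ exceeds a large constant times $T^2$, the condition on $\beta$ holds and \eqref{eq:original} fails with probability greater than $5\zeta/2$. Thus, for $d=2$ and fixed $\zeta$, the range in (ii) is sharp up to a logarithmic factor. Taking $\delta=2\zeta\le1/2$ and $n\to\infty$ shows that the additive term in (i) is sharp up to a constant factor.

\section{Algorithm and Theory for Unobserved Confounder}\label{sec:front}

When no part of $w_h$ is recorded, \cite{WYW} assume an observed intermediate state $m_h$ and propose a variant called DOVI$^+$. Our proof applies to it with $2H$ stages in place of $H$.

\subsection{Algorithm}

\noindent{\bf Frontdoor Adjustment.}
In their linear frontdoor model, $m_h$ is independent of $w_h$ given $(s_h,a_h)$, and
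\[
m_h\sim\gamma_h(s_h,a_h)^\top\overline\mu_h,\qquad s_{h+1}\sim\rho_h(s_h,m_h,w_h)^\top\mu_h,\qquad r_h=\gamma_h(s_h,a_h)^\top\theta_h.
\]
The features $\gamma_h,\rho_h$, the measures $\overline\mu_h,\mu_h$, and the vector $\theta_h$ obey the norm bounds of Assumption \ref{asu:lin}. The agent knows $\gamma_h$ and the features
\[
\phi_h(s,a,m)=\EE[\rho_h(s,m,w_h)\mid s_h=s,a_h=a],\qquad \psi_h(s,m)=\EE[\rho_h(s,m,w_h)\mid s_h=s],
\]
where the expectations refer to the offline law.

DOVI$^+$ runs the recursion \eqref{eq:dovi} over the stages $1,\frac32,2,\dots,H+\frac12$. Stage $h$ has state $s_h$, reward $r_h$, feature $\gamma_h$ in both datasets, and truncation level $H-h+1$, corrected as before. Stage $h+\frac12$ has state $(s_h,m_h)$, a single action, reward $0$, offline feature $\phi_h$, online feature $\psi_h$, and truncation level $H-h$. Let $\Delta_{1,H}$ and $\Delta_{2,H}$ be the quantity \eqref{eq:Delta} for the half-integer and the integer stages, respectively.

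\subsection{Theory}

\begin{theorem}[Regret of DOVI$^+$]\label{thm:front}
In the linear frontdoor model, suppose in addition that $\psi_h(s_h,m_h)$ is a function of $m_h$ alone, as it is when $m_h$ contains a copy of $s_h$. Then the conclusions of Theorem \ref{thm:main} hold for DOVI$^+$, with the same $\beta$ and with $\Delta_{1,H}+\Delta_{2,H}$ in place of $\Delta_H$.
\end{theorem}
\begin{proof}
The reduction is in \S\ref{pf:front}.
\end{proof}

The additional hypothesis is absent from \cite[Theorem 4.5]{WYW}, but it cannot simply be dropped. Take $H=d=2$, $n=0$, no confounder, and states, actions, and intermediate states in $\{1,2\}$. Let $m_1=a_1$ and $r_1=0$. Let $s_2=1$ if $m_1=s_1$, and $s_2=2$ otherwise. Finally, let $s_3=m_2=s_2$ and $r_2=\mathbf 1\{s_2=1\}$. This is a linear frontdoor model in which each feature is the basis vector indexed by the outcome of its transition.

Since $\gamma_1(s,a)=e_a$, the function $Q^k_1(s,a)$ does not depend on $s$, so DOVI$^+$ plays the same first action in both states. For independent uniform initial states, its regret is binomial with mean $K/2$. The claimed bound is $O(\sqrt K\log K)$.

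\section{Mechanism of the Simplification}\label{sec:mech}

We indicate why each tool of the earlier proofs becomes unnecessary.

\subsection{Estimation Error}

\noindent{\bf Self-Normalization.}
The norm $\|e\|_\Lambda$ of a regression error is the scalar $z^\top\Lambda e$ for $z=e/\|e\|_\Lambda$. The identity $z^\top\Lambda z=1$ bounds both $\|z\|$ and the variance proxy $\sum_t(z^\top x^t_h)^2$ by $1$. A union bound over the $d+d^2$ parameters of the value function is present in any case, and we retain it. Adding the $d$ coordinates of $z$ to it replaces the vector inequality.

\vskip4pt
\noindent{\bf Weight Bound and Choice of Bonus.}
An accurate estimate of a short vector is short. Hence accuracy at step $h$ places $\omega^k_h/\beta$ in the unit ball, which is what step $h-1$ needs. The same induction shows that $V^k_h\ge0$, although the algorithm truncates only from above. Since all errors are measured in units of $\beta$, the grid does not depend on $\beta$, and no implicit inequality for $\beta$ arises.

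\subsection{Regret}

The gap $V^k_h-V^{\pi^k}_h$ lies in $[0,H]$, ends at $0$, and decreases in conditional mean by at most twice the bonus at each step. Adding up its fluctuations costs $\sqrt T$. We use instead the potential $1-(V^k_h-V^{\pi^k}_h)/(2H)$. It is at least $1/2$, so an additive bound on its drift is also a multiplicative bound. This one observation replaces the regret decomposition and the Azuma--Hoeffding step, and it yields the sharp additive term.

\appendix

\section{Proof of Main Result}

\subsection{Proof of Proposition \ref{prop:pool}}\label{pf:pool}

\begin{proof}
The feature $\psi_h$ is an average of vectors of norm at most $1$. For $t\le0$, the claims about $s^t_{h+1}$ and $r^t_h$ restate Assumption \ref{asu:lin}. Averaging that assumption over $u_h$ and applying \eqref{eq:pearl} gives the claims for $t\ge1$ and the formula for $\BB_hV$. Finally, $|\int V\,\mathrm d\mu_{i,h}|\le(H-1)\|\mu_{i,h}\|_1$, so $\|\theta_h[V]\|\le\sqrt d+(H-1)\sqrt d$.
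\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We assume $\zeta\le1/2$, since otherwise there is nothing to prove. Let $G_k=\sum_h\Gamma^k_h(s^k_h,a^k_h)$ be the bonus collected in episode $k$, and let $G=\sum_kG_k$. Let $\cF_k$ be the $\sigma$-algebra of the history up to and including $s^k_1$. The following two lemmas are proved in \S\ref{pf:ucb} and \S\ref{pf:pot}.

\begin{lemma}[Bellman Residual]\label{lem:ucb}
For each $k\in[K]$, there is an event $\cE_k\in\cF_k$ of probability at least $1-\zeta/K$ on which
\begin{equation}\label{eq:sandwich}
\BB_hV^k_{h+1}\le Q^k_h\le\BB_hV^k_{h+1}+2\Gamma^k_h\quad\text{on $\cS\times\cA$, for all }h\in[H].
\end{equation}
\end{lemma}

\begin{lemma}[Regret of One Episode]\label{lem:pot}
On $\cE_k$, we have $\EE\bigl[e^{(\reg_k-4G_k)/(2H)}\bigm|\cF_k\bigr]\le1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf Part (i).} Let $X=\sum_k\mathbf 1_{\cE_k}(\reg_k-4G_k)$. Lemma \ref{lem:pot} and the tower property give $\EE[e^{X/(2H)}]\le1$. By Markov's inequality and Lemma \ref{lem:ucb}, with probability at least $1-2\zeta$, all $\cE_k$ occur and $X\le2H\log(1/\zeta)$. Since also $\Reg(T)\le HK$, on this event
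\begin{equation}\label{eq:regG}
\Reg(T)\le4G+2H\ell,\qquad \ell=\min\{K,\log(1/\zeta)\}.
\end{equation}
By \eqref{eq:dovi}, $\Gamma^k_h(s^k_h,a^k_h)^2=\beta^2(\log\det\Lambda^{k+1}_h-\log\det\Lambda^k_h)$, which telescopes in $k$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:G}
G\le\beta\sqrt K\sum_{h=1}^H\bigl(\log\det\Lambda^{K+1}_h-\log\det\Lambda^1_h\bigr)^{1/2}=C\cdot\Delta_H\cdot\sqrt{d^3H^3T\iota}.
\end{equation}
This proves (i).

\vskip4pt
\noindent{\bf Part (ii).} By \eqref{eq:regG} and \eqref{eq:G}, it suffices to show that $G\ge2H\ell$. The vector $b=\mu_h(\cS)$ satisfies $\|b\|^2\le d$, and $(x^t_h)^\top b=1$ for all $t$ because $(x^t_h)^\top\mu_h$ is a probability measure. Hence
\[
1\le\|x^k_h\|^2_{(\Lambda^k_h)^{-1}}\cdot\|b\|^2_{\Lambda^k_h}\le\|x^k_h\|^2_{(\Lambda^k_h)^{-1}}\cdot(N+d).
\]
By Lemma \ref{lem:g}, each of the $T$ collected bonuses is then at least $\beta/\sqrt{2(N+d)}$. The hypothesis gives $(N+d)\ell\le n\log(1/\zeta)+K^2+dK\le3d^2T^2$. Since $\iota\ge\ell$, we obtain $G\ge CH\sqrt{\iota\ell/6}\ge2H\ell$.

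\vskip4pt
\noindent{\bf Part (iii).} Jensen's inequality gives $\EE[X]\le0$. Thus the nonnegative variable $\sum_k\mathbf 1_{\cE_k}\reg_k$ has mean at most $4\EE[G]$, and it exceeds $4\EE[G]/\zeta$ with probability at most $\zeta$. It equals $\Reg(T)$ with probability at least $1-\zeta$, and \eqref{eq:G} bounds $\EE[G]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{pf:lower}

\begin{proof}
Let $\cS=\cA=\{0,1\}$, let the confounder be constant, and put $q=\min\{K,\log(1/\delta)\}/(2K)\le1/2$. The pair $(s,a)=(1,1)$ has feature $e_2$, reward $0$, and next state $1$. Every other pair has feature $e_1$, reward $1/2$, and next state $0$, except that at step $1$ its next state is $1$ with probability $q$. Both assumptions hold, with $\theta_h=e_1/2$ and with probability measures $\mu_{1,h},\mu_{2,h}$. All episodes start at state $0$. The behavior policy always plays action $0$, which is optimal.

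Suppose that no online episode before $k$ has visited state $1$. Then every past feature is $e_1$, so $\Lambda^k_h=\mathrm{diag}(n+k,1)$, $e_2^\top\omega^k_h=0$, and $e_1^\top\omega^k_h\le H-h+1/2$. It follows that
\[
Q^k_h(1,0)\le H-h+\tfrac12+\beta/\sqrt n<H-h+1=\min\bigl\{\beta\sqrt{\log2},\,H-h+1\bigr\}=Q^k_h(1,1).
\]
Thus $\pi^k$ never leaves state $1$ once it is there, and $\reg_k=q(H-1)/2$.

With probability $(1-q)^K>e^{-2qK}\ge\delta$, no online episode visits state $1$. In that case $\Reg(T)=Kq(H-1)/2$ and $\Delta_H^2=\frac12\log(1+K/(n+1))\le K/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:front}}\label{pf:front}

\begin{proof}
We first check Proposition \ref{prop:pool} at each stage. Since $m_h$ is independent of $w_h$ given $(s_h,a_h)$, the law of $s_{h+1}$ given $(s_h,a_h,m_h)$ is $\phi_h^\top\mu_h$ offline and $\psi_h^\top\mu_h$ online. This gives the proposition at stage $h+\frac12$, with zero reward vector. At stage $h$, it holds with $\overline\mu_h$ for functions $V$ of $m_h$ alone. This suffices, because \S\ref{pf:ucb} applies it only to the functions \eqref{eq:Vp}, which depend on $(s_h,m_h)$ only through $\psi_h(s_h,m_h)$.

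Each truncation level is at most $H$, and it equals the next level plus the upper bound on the current reward. Hence the proofs of Lemmas \ref{lem:ucb} and \ref{lem:pot} apply to the $2H$ stages, with $H$ still the bound on all values. The failure probability in \S\ref{pf:ucb} is $\zeta/(2T)$ per stage, hence $\zeta/K$ per episode. In \eqref{eq:G}, summing over all stages gives $\Delta_{1,H}+\Delta_{2,H}$. The rest of \S\ref{pf:main} is unchanged, with the half-integer stages supplying the lower bound on $G$.
\end{proof}

\section{Proof of Auxiliary Result}

\subsection{Proof of Lemma \ref{lem:ucb}}\label{pf:ucb}

\begin{proof}
Since $\zeta\le1/2$, we have $e^\iota\ge2dN$ and $\beta\ge9\sqrt{\log2}\cdot dH\ge7dH$. Let $g(y)=\sqrt{\log(1+y^2)}$, as in Lemma \ref{lem:g}.

\vskip4pt
\noindent{\bf A Scalar Inequality.} Fix $(k,h)$ and write $x_t=x^t_h$. Let $p=(z,v,B)\in\RR^d\times\RR^d\times\RR^{d\times d}$ range over the cube on which all entries lie in $[-1,1]$. Define
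\begin{equation}\label{eq:Vp}
V_{v,B}(s)=\beta\cdot\sup_{a\in\cA}\Bigl\{\psi_{h+1}(s,a)^\top v+g\bigl(\|B\psi_{h+1}(s,a)\|\bigr)\Bigr\}\quad\text{clipped to }[0,H-h],
\end{equation}
with $V_{v,B}=0$ if $h=H$. Put
\[
\epsilon_t=r^t_h+V_{v,B}(s^t_{h+1})-x_t^\top\theta_h[V_{v,B}],\qquad
F(p)=\sum_{t<k}\Bigl((z^\top x_t)\,\epsilon_t-\frac\beta4(z^\top x_t)^2\Bigr).
\]
For fixed $p$, Proposition \ref{prop:pool} says that $\epsilon_t$ is a $[0,H]$-valued variable minus its mean given $\cG^t_h$. Let $\eta=2\beta/H^2$, so that $\eta^2H^2/8=\eta\beta/4$. Applying Lemma \ref{lem:hoeffding} conditionally to each summand gives $\EE[e^{\eta F(p)}]\le1$. Hence
\[
\Pr\bigl(F(p)>\beta/8\bigr)\le e^{-\beta^2/(4H^2)}\le e^{-20d^2\iota}.
\]
Cut each side of the cube into $M=48d^2N\le e^{6\iota}$ equal parts. This makes at most $M^{3d^2}\le e^{18d^2\iota}$ cells. So $F\le\beta/8$ at the centers of all cells, except with probability at most $e^{-2\iota}\le\zeta/(2T)$. Let $\cE_k$ be the event that this holds for every $h$. It depends only on the episodes before $k$.

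Moving $p$ to the center of its cell changes each entry by at most $1/M$. This changes $z^\top x_t$ by at most $\sqrt d/M$. As $g$ is $1$-Lipschitz, it changes $V_{v,B}$ uniformly by at most $2\beta d/M$, and hence $\epsilon_t$ by at most $4\beta d/M$. Since $|z^\top x_t|\le\sqrt d$ and $|\epsilon_t|\le H$, each of the at most $N$ summands of $F$ changes by at most
\[
\bigl(H\sqrt d+4\beta d^{3/2}+\beta d/2\bigr)/M\le6\beta d^2/M=\beta/(8N).
\]
Therefore, on $\cE_k$,
\begin{equation}\label{eq:F}
F(p)\le\beta/4\quad\text{for every $p$ in the cube.}
\end{equation}

\noindent{\bf Backward Induction.} On $\cE_k$, we show for $h=H,\dots,1$ that $V^k_{h+1}$ has the form \eqref{eq:Vp}, with all entries of $v$ and $B$ in $[-1,1]$, and that \eqref{eq:sandwich} holds at step $h$. The first claim is trivial for $h=H$. Assume it at step $h$, and write
\[
\Lambda=\Lambda^k_h,\qquad \bar\omega=\theta_h[V^k_{h+1}],\qquad e=\omega^k_h-\bar\omega.
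\]
Then $\|\bar\omega\|\le H\sqrt d\le\beta/7$, and \eqref{eq:dovi} gives $\Lambda e=\sum_{t<k}x_t\epsilon_t-\bar\omega$. If $e\ne0$, take $z=e/\|e\|_\Lambda$. We have $\|z\|^2+\sum_{t<k}(z^\top x_t)^2=1$, so $(z,v,B)$ lies in the cube, and \eqref{eq:F} yields
\[
\|e\|_\Lambda=z^\top\Lambda e=F(z,v,B)+\frac\beta4\sum_{t<k}(z^\top x_t)^2-z^\top\bar\omega\le\frac\beta4+\frac\beta4+\frac\beta7\le\frac\beta{\sqrt2}.
\]
This bound also holds if $e=0$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:g},
\[
\bigl|\psi_h^\top\omega^k_h-\BB_hV^k_{h+1}\bigr|=|\psi_h^\top e|\le\frac\beta{\sqrt2}\|\psi_h\|_{\Lambda^{-1}}\le\Gamma^k_h.
\]
Since $0\le\BB_hV^k_{h+1}\le H-h+1$, this proves \eqref{eq:sandwich} at step $h$ and shows that $V^k_h\ge0$.

Finally, $\Lambda\succeq I$ gives $\|\omega^k_h\|\le\|e\|_\Lambda+\|\bar\omega\|\le\beta$, and it shows that the entries of $\Lambda^{-1/2}$ lie in $[-1,1]$. By Lemma \ref{lem:g}, $V^k_h$ thus has the form required at step $h-1$, with $v=\omega^k_h/\beta$ and $B=\Lambda^{-1/2}$.
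\end{proof}

\subsection{Proof of Lemma \ref{lem:pot}}\label{pf:pot}

\begin{proof}
Condition on $\cF_k$ and assume that $\cE_k$ occurs. Since $\BB_h$ is monotone, the left inequality of \eqref{eq:sandwich} gives $V^k_h\ge V^*_h\ge V^{\pi^k}_h$ by backward induction. Hence
\[
U_h=1-\frac{V^k_h-V^{\pi^k}_h}{2H}\in[1/2,1],\qquad U_{H+1}=1.
\]
For $a=\pi^k_h(s)$, subtract $V^{\pi^k}_h(s)=(\BB_hV^{\pi^k}_{h+1})(s,a)$ from the right inequality of \eqref{eq:sandwich}. This gives
\[
(\PP_hU_{h+1})(s,a)\le U_h(s)+\Gamma^k_h(s,a)/H\le U_h(s)\cdot e^{2\Gamma^k_h(s,a)/H},
\]
where the second inequality uses $U_h\ge1/2$ and $1+y\le e^y$. Thus $U_h(s^k_h)\exp\bigl(-\frac2H\sum_{j<h}\Gamma^k_j(s^k_j,a^k_j)\bigr)$ is a supermartingale in $h$. Comparing $h=H+1$ with $h=1$, we obtain
\[
\EE\bigl[e^{-2G_k/H}\bigm|\cF_k\bigr]\le U_1(s^k_1)\le1-\frac{\reg_k}{2H}\le e^{-\reg_k/(2H)}.
\]
This is the claim, because $\reg_k$ is $\cF_k$-measurable.
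\end{proof}

\section{Auxiliary Lemma}

\begin{lemma}[Hoeffding's Lemma \cite{Hoeffding}]\label{lem:hoeffding}
If a random variable $Y$ takes values in $[0,H]$, then $\EE[e^{c(Y-\EE Y)}]\le e^{c^2H^2/8}$ for all $c\in\RR$.
\end{lemma}

\begin{lemma}[Form of the Bonus]\label{lem:g}
The function $g(y)=\sqrt{\log(1+y^2)}$ is $1$-Lipschitz on $[0,\infty)$, and
\[
\Gamma^k_h=\beta\cdot g\bigl(\|\psi_h\|_{(\Lambda^k_h)^{-1}}\bigr)\ge\frac\beta{\sqrt2}\|\psi_h\|_{(\Lambda^k_h)^{-1}}.
\]
\end{lemma}
\begin{proof}
The equality follows from $\det(\Lambda+xx^\top)=(1+x^\top\Lambda^{-1}x)\det\Lambda$. Since $\log(1+u)\ge u/(1+u)$, we have $g(y)\ge y/\sqrt{1+y^2}$. This gives the inequality, because $\|\psi_h\|_{(\Lambda^k_h)^{-1}}\le1$. It also gives $0\le g'(y)=y/((1+y^2)g(y))\le1$ for $y>0$.
\end{proof}

\end{document}
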